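# Distribution-aware Sub-model Extraction Is Universal: Bayes-optimal Personalization from Neuron Selection Alone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sub-model extraction lets small devices take part in the federated training of a large network. In FedDSE, each client keeps the neurons that its own inputs activate most. Existing theory treats the dropped neurons as an error and bounds how far sub-model training falls short of full-model training. We determine what this rule learns in wide ReLU networks and find that it can surpass every global model.

Take any client population, at least two hidden layers, and any fixed extraction ratio below one half. As the width and the number of rounds grow, the cross-entropy of a new client's sub-model converges to $H(Y\mid X,P)$. This is the optimum over all predictors that see the input $X$ and the client's unlabeled distribution $P$. No pre-defined extraction rule can go below $H(Y\mid X)$. The result fails with one hidden layer, and it fails for every ratio above one half.

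We also prove that the rule learns all bounded-degree polynomials in the input and the moments of $P$, with polynomial width and a dimension-free number of rounds. Under label skew, polynomially many clients therefore suffice to serve superpolynomially many class combinations.

**KEYWORDS:** Federated learning; Sub-model extraction; Personalization; Universal consistency

## 1 INTRODUCTION

Devices in federated learning (FL) often lack the memory to train the whole model, so each one trains a subset of its neurons. Federated Dropout [2], HeteroFL [3] and FedRolex [4] choose this subset without looking at the client's data. FedDSE [1] instead keeps, in every layer, the neurons with the largest activation on the local inputs. Its authors argue that this reduces competition among clients with different distributions.

Their analysis leaves open how much is gained. Their comparison of probability scores [1, Theorem 4] takes as given that heterogeneous clients do not select each other's top neurons. Their convergence bound [1, Theorem 6] has a residual term that vanishes only as the extraction ratio tends to one. So two questions remain. Does selection by activation remove the competition? How much of the information in a client's distribution can it use?

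We show that it can use all of it. The selection rule has no parameters, sees no labels and receives no gradient. Even so, ordinary training makes it hand each client the Bayes-optimal predictor given that client's unlabeled data. Our contributions are:

- **The exact limit.** With no assumption on the client population, the sub-models attain the personalized Bayes risk. If some clients can hold the full model, the same weights also make the global model Bayes-optimal (Theorem 2).
- **Sharp conditions.** Two hidden layers are needed, and one half is the critical ratio (Theorem 3).
- **Polynomial guarantees.** Bounded-degree polynomials in the input and the client's moments are learned with polynomial width and rounds (Theorem 4).
- **A separation under label skew.** On an explicit family, every pre-defined rule has accuracy tending to 0. FedDSE, with polynomial resources, has accuracy tending to 1 (Section 7).

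## 2 RELATED WORKS

### 2.1 Theory of sub-model training

General convergence bounds for masked training contain a residual error or concern a modified objective [1, 5, 6, 7]. Their benchmark is the full model. They cover general smooth or quadratic losses, whereas we study wide ReLU networks and use a stronger benchmark.

Pham et al. [8] prove universal approximation of functions of the input by networks pruned at initialization. Activation statistics have been used for personalized pruning in practice [9]. In the other direction, Moayedikia and Troncoso Lora [10] find that choosing sub-model *sizes* by estimated heterogeneity does no better than choosing them at random. Our results concern which neurons are chosen.

### 2.2 Prediction from a client's unlabeled distribution

The target $H(Y\mid X,P)$ comes from marginal transfer learning. Blanchard et al. [11] introduced predictors $f(P,x)$ and gave a universally consistent kernel method for them. Related predictors have been built from in-context learners [12], transformers [13] and federated hypernetworks [14]. Each of these supplies the distribution through a component designed for that purpose. The new point here is that deleting the least active neurons of an ordinary network is enough, both to represent these predictors and to learn them.

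Two of our tools are borrowed. We compare training of all layers with training of the output layer, as in Daniely [15]. We fit polynomials by weighting random neurons with Hermite polynomials and functions of the bias, in the spirit of Allen-Zhu et al. [16].

## 3 PRELIMINARIES

**Networks and sub-models.** Inputs lie in the unit ball $\mathbb B\subset\mathbb R^d$. Let $\mathcal P$ be the compact space of probability measures on $\mathbb B$ with the weak topology, and write $P\psi=\int\psi\,dP$. Matrix and tensor norms are Frobenius norms unless marked "op".

The network has $L$ hidden layers of width $m$, the ReLU activation $\sigma$, and a weight scale $s\in(0,2]$:
$$h_0(x)=x,\qquad h_l(x)=m^{-1/2}\sigma\big(sW_lh_{l-1}(x)+b_l\big).$$
Its logits are $Ah_L(x)\in\mathbb R^C$. We write $\mathbf w=(\theta,A)$, where $\theta$ collects the hidden parameters. Initially $A=0$, and $\theta=\theta_0$ has independent standard Gaussian entries.

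Given $P\in\mathcal P$, the *score* of a neuron $(w,b)$ in layer $l$ is its mean activation in the full model:
$$S=\int\sigma\big(s\langle w,h_{l-1}(x')\rangle+b\big)\,dP(x').$$
For an extraction ratio $r$, the mask $M_l\in\{0,1\}^m$ keeps the $\lceil rm\rceil$ largest scores, with ties broken by index. The sub-model is
$$\varphi_0=x,\qquad z_l=sW_l\varphi_{l-1}+b_l,\qquad \varphi_l=m^{-1/2}M_l\odot\sigma(z_l),\qquad f_{\mathbf w}(P,r,x)=A\varphi_L .$$
The ratio $r=1$ gives the full model. We write $\Phi(P,r,x)$ for $\varphi_L$ at initialization.

**Problem formulation.** A client is a triple $(D,P,r)$. Here $D$ is a distribution of labeled examples, and $P$ is the measure used for extraction. For instance, $P$ may be the input marginal of $D$ or the empirical measure of an inference batch.

The pair $(D,P)$ is drawn from an arbitrary population, which may be finite. The capacity $r$ is independent of $(D,P)$ and has finite support $\mathcal R$. Unless stated otherwise, $\mathcal R\subset(0,\frac12)\cup\{1\}$. Let $(X,Y)\sim D$ and let $\ell$ be the cross-entropy. The risks of a logit function $f$ on a freshly drawn client are
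$$R_r(f)=\mathbb E\,\ell\big(f(P,r,X),Y\big),\qquad R(f)=\mathbb E_rR_r(f).$$
We write $R(\mathbf w)=R(f_{\mathbf w})$, and $H(\cdot\mid\cdot)$ denotes conditional entropy.

## 4 CHALLENGES AND MOTIVATIONS

### 4.1 Pre-defined Rules Have a Ceiling

**Proposition 1.** *Suppose the weights and the mask given to a fresh client are independent of its data. Then its expected risk is at least $H(Y\mid X)$, and its error rate is at least the Bayes error of predicting $Y$ from $X$.*

Indeed, once we condition on the weights and the mask, the prediction is a function of $X$ alone. The proposition covers the rules of [2, 3, 4] and full-model training, with any architecture and any amount of training.

### 4.2 Dropped Neurons Still Influence the Selection

Three obstacles stand between activation-based extraction and the better value $H(Y\mid X,P)$. The same weights decide whether a neuron is kept and what it computes. The selection threshold varies with the client. Finally, the sub-model is a discontinuous function of the weights.

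The first obstacle is fatal with one hidden layer. With more layers, we can use two kinds of neurons that a random layer already contains.

- *Strongly activated neurons are always kept.* They pass the input to the next layer of the sub-model.
- *Weakly activated neurons are always dropped.* They contribute nothing to the sub-model, but they do contribute to the next layer's scores.

A neuron in the next layer can therefore compute one function of $x$ while being selected according to an unrelated statistic $P\psi$. Averaging over its bias turns the selection indicator into a polynomial in $P\psi-\tau$, where $\tau$ is the unknown threshold. The leading term of this polynomial does not involve $\tau$, which removes the second obstacle. For the third, we show that few neurons lie near the threshold.

## 5 THE TRAINING PROCEDURE

We analyze FedDSE at temperature zero, the setting of the main experiments in [1]. All layers are trained with the same step size.

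**Algorithm 1** (rounds $T$, cohort size $K$, local steps $E$, step size $\eta=T^{-2/3}/(KE)$)

1. In each round $t=0,\dots,T-1$, draw $K$ clients independently and send them $\mathbf w_t$.
2. Each client computes its masks from $\mathbf w_t$, $P$ and $r$.
3. Each client takes $E$ SGD steps on its sub-model, using independent samples from $D$.
4. The server averages each parameter over the clients that hold it and leaves the other parameters unchanged.
5. After the last round, output $\hat{\mathbf w}=\mathbf w_t$ for a uniformly random $t<T$.

A new client predicts with the sub-model that it extracts from $\hat{\mathbf w}$. This needs no labels and no fine-tuning.

## 6 THEORETICAL ANALYSIS

We first identify the limit of Algorithm 1 and then give finite bounds.

### 6.1 Optimal Probability Score

**Theorem 2.** *Fix any client population, any $L\ge2$, any $s\in(0,2]$, and any $K,E\ge1$. Let $T\to\infty$ with $m\ge T^{11}$. Then, in probability,*
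$$R_r(\hat{\mathbf w})\to H(Y\mid X,P)\qquad\text{for every } r\in\mathcal R\setminus\{1\}.$$
*If $1\in\mathcal R$, then also $R_1(\hat{\mathbf w})\to H(Y\mid X)$.*

The proof is in Appendix B. Compared with the best value allowed by Proposition 1, the gain in mean log probability score is exactly the conditional mutual information $I(Y;P\mid X)$. Excess cross-entropy is a Kullback–Leibler divergence, so by Pinsker's inequality the error rates also converge to their Bayes values.

Suppose $P$ determines $D$, as in a finite federation with distinct input distributions. Then the limit is the average of the clients' *own* Bayes risks. Competition costs nothing in the limit, even if clients label the same inputs in contradictory ways.

A global predictor can also be obtained when no client holds the full model. Suppose no $P$ is a point mass. Let each participant, with probability one half, draw one example and use $D=\delta_{(X,Y)}$ and $P=\delta_X$. Theorem 2, applied to this mixture, shows that $x\mapsto f_{\hat{\mathbf w}}(\delta_x,r,x)$ attains $H(Y\mid X)$.

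**Theorem 3.** *Let all clients have the same capacity $r$. Suppose that either (a) $L=1$ and $r<\frac12$, or (b) $L$ is arbitrary and $r>\frac12$. Then there is a population with two labels and at most four client types such that $H(Y\mid X,P)=0$, but in the limit of Theorem 2,*
$$\Pr\big(R(\hat{\mathbf w})\ge\tfrac15\big)\to1 .$$

The proof is in Appendix D.

### 6.2 Convergence Analysis

Let $\mathcal G_l$ be the event that initially $\|W_i\|_{\rm op}\le3\sqrt m$ and $\|b_i\|\le2\sqrt m$ for all $i\le l$. Put $\mathcal G=\mathcal G_L$. For $m\ge d$, this event fails with probability exponentially small in $m$. The first lemma reduces training to representation.

**Lemma 1.** *Let $f$ be a bounded logit function. Let $A^*$ be a matrix determined by $\theta_0$ with $\mathbb E\|A^*\|^2\le B^2$ and*
$$\mathbb E\|A^*\Phi(P,r,x)-f(P,r,x)\|\le\varepsilon\qquad\text{for all }P\in\mathcal P,\ r\in\mathcal R,\ x\in\mathbb B.\tag{1}$$
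*There are constants $\kappa,m_0$, depending only on $L$ and $\mathcal R$, such that for $m\ge\max\{T^{11},d,m_0\}$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(R(\hat{\mathbf w})-R(f))\big]\le\sqrt2\,\varepsilon+\kappa K^2(1+B^2)\,T^{-1/3}.$$

**Lemma 2.** *Let $L\ge2$, and let $F:\mathcal P\times\mathbb B\to\mathbb R^C$ and $\psi:\mathbb B\to\mathbb R^C$ be continuous. Put $f=F$ for $r<1$ and $f=\psi$ for $r=1$. For every $\varepsilon>0$ there is a $B$ such that, for all large $m$, some $A^*$ with $\|A^*\|\le B$ satisfies (1).*

The proofs are in Appendices A and B. Lemma 2 gives no useful bound on $B$, so polynomial guarantees need a different construction. For $k\ge1$ let
$$\mu_k(x)=(k+1)^{-1/2}\big(1,x,x^{\otimes2},\dots,x^{\otimes k}\big),$$
which has norm at most 1. Let $\mathcal F_k(B)$ consist of the functions
$$f(P,x)=\Theta\big(\mu_1(x)^{\otimes k}\otimes(P\mu_k)^{\otimes k}\big),$$
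where $\Theta$ is a linear map into $\mathbb R^C$ with $\|\Theta\|\le B$. These are the polynomials of degree at most $k$ in $x$ whose coefficients are polynomials of degree at most $k$ in the first $k$ moments of $P$.

**Theorem 4.** *Let $L\ge2$ and $\mathcal R\subset(0,\frac12)$. There are constants $\kappa_1,\kappa_2$, depending only on $k$, $L$ and $\mathcal R$, with the following property. Let $B\ge1\ge\varepsilon>0$ and*
$$s^{-2}=\kappa_1\log(2B/\varepsilon),\qquad T\ge K^6(2B/\varepsilon)^{\kappa_2},\qquad m\ge\max\{T^{11},(2dB/\varepsilon)^{\kappa_2}\}.$$
*Then, for every client population and every $f\in\mathcal F_k(B)$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(R(\hat{\mathbf w})-R(f))\big]\le\varepsilon .$$

The proof is in Appendix C. For a given $B$, the number of rounds does not depend on the input dimension, the number of classes or the size of the population.

## 7 APPLICATION TO LABEL SKEW

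The experiments of [1] give each client a few of the classes. We model this as follows. Class $c$ has input distribution $Q_c$. A client has a random set $\Omega$ of $J$ classes, with $Y$ uniform on $\Omega$ and $X\sim Q_Y$. It extracts its sub-model from $n$ independent unlabeled inputs.

**Corollary 5.** *Suppose the vectors $Q_c\mu_k$ are linearly independent, and the matrix with these columns has least singular value at least $\lambda$. Let $g(x)=\Theta_0\,\mu_1(x)^{\otimes k}$ with $\|\Theta_0\|\le B_0$. Let $R_{\rm oracle}(g)$ be the risk of $g$ when an oracle restricts its softmax to $\Omega$. For $k,L,\mathcal R$ as in Theorem 4, there is a choice of $s$, and of $T,m,n$ polynomial in $B_0,C,K,d,1/\lambda,1/\varepsilon$, such that*
$$\mathbb E[\mathbf 1_{\mathcal G}R(\hat{\mathbf w})]\le R_{\rm oracle}(g)+\varepsilon .$$

The proof is in Appendix D. The law of $\Omega$ is arbitrary, and a new client's class set need not have occurred in training.

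**An explicit separation.** Let $J\ge2$ and $C=d=J^4$, and let $\Omega$ be uniform. Given $Y$, let $Z$ be a uniformly random set of $J^2$ classes containing $Y$, and put $X=\mathbf 1_Z/J$.

Given $X$ alone, the label is uniform on $Z$. By Proposition 1, every pre-defined rule has accuracy at most $1/J^2$.

Each wrong class lies in $Z$ with probability $p_0=(J^2-1)/(C-1)\le J^{-2}$. The matrix of class means is $\big((1-p_0)I+p_0\mathbf 1\mathbf 1^\top\big)/J$, so Corollary 5 applies with $k=1$ and $\lambda=1/(2J)$. For $g(x)=(J\log C)\,x$,
$$R_{\rm oracle}(g)\le\mathbb E\log\big(|Z\cap\Omega|+J/C\big)\le(J-1)p_0+J/C\le2/J .$$
A misclassification costs at least $\log2$. Hence FedDSE reaches expected accuracy $1-O(1/J)$ with resources polynomial in $J$. There are at least $J^{3J}$ class sets, so for large $J$ almost every test client has one that was never seen.

## 8 CONCLUSION

Selecting neurons by their local activation gives a wide ReLU network full access to the client's input distribution. With two hidden layers and a ratio below one half, FedDSE learns the best predictor that this information allows, and it learns polynomial predictors with polynomial resources.

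The results have limits. They concern the wide regime, in which hidden weights move little, and the exponents are far from practical. The gain over Proposition 1 belongs to the extracted sub-models, since the full model is itself subject to that proposition. Positive temperatures and the boundary ratio $r=\frac12$ are not covered.

## A GENERAL LEMMAS

The symbol $\lesssim$ hides constants that depend only on $L$, $\mathcal R$ and, where present, $k$. The letters $c$ and $\kappa$ denote positive constants of this kind and may change between occurrences. We assume that $m$ exceeds $d$ and a large constant. For a random vector $Z$, we write $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$.

The gradient $\ell'$ of the loss in the logits has norm at most $\sqrt2$ and is 1-Lipschitz. On $\mathcal G_l$, fix any masks and let $\theta,\theta'$ be within distance 1 of $\theta_0$. Induction over the layers gives
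$$\|\varphi_l\|\lesssim1,\qquad\|\varphi_l(x)-\varphi_l(x')\|\lesssim\|x-x'\|,\qquad\|z_l(\theta)-z_l(\theta')\|\lesssim\|\theta-\theta'\|.\tag{2}$$
On $\mathcal G$, the chain rule likewise gives $\|\nabla_A\ell\|\lesssim1$ and $\|\nabla_\theta\ell\|\lesssim\|A\|/\sqrt m$.

### A.1 Thresholds and stability of the masks

**Lemma 3.** *There are constants $0<\tau_-<\tau_+$ with the following property. Fix $P$ and $r\in\mathcal R\setminus\{1\}$, and condition on initial layers below $l$ that satisfy $\mathcal G_{l-1}$. Except with probability $\lesssim e^{-cm}$, the scores of ranks $\lceil rm\rceil$ and $\lceil rm\rceil+1$ in layer $l$ lie in $\mathcal I=[\tau_-,\tau_+]$.*

*Proof.* The scores are conditionally i.i.d. Each satisfies $S\ge s\langle w,Ph_{l-1}\rangle+b$, and the right side is a centered Gaussian of variance at least 1. Choose $\tau_->0$ so that $\Pr(N(0,1)\ge\tau_-)$ exceeds every $r\in\mathcal R\setminus\{1\}$. This is possible because these ratios are below $\frac12$. Since $\mathbb ES\lesssim1$, Markov's inequality gives a $\tau_+$ with $\Pr(S>\tau_+)\le\frac12\min\mathcal R$. Now apply Hoeffding's inequality. ∎

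**Lemma 4.** *Let $m\ge T^{11}$ and $\delta=T^{2/3}/\sqrt m$.*

1. *On $\mathcal G$, whatever masks are used, all global and local iterates satisfy $\|A\|\lesssim T^{1/3}$ and $\|\theta-\theta_0\|\lesssim\delta$.*
2. *There are sets $\mathcal J_l(P,r)$, determined by $\theta_0$, such that on $\mathcal G$ the mask for $(P,r)$ at any iterate agrees with the initial mask outside $\mathcal J_l(P,r)$. For the initial pre-activations $z_l$ of any $(P',r',x)$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac1m\sum_{j\in\mathcal J_l(P,r)}z_{l,j}^2\Big]\lesssim T^{-2}.$$
3. *There is a $\xi(P,r,x)$, determined by $\theta_0$, with $\|\mathbf 1_{\mathcal G}\xi\|_2\lesssim1/T$, such that on $\mathcal G$ we have $\|\varphi_L-\Phi\|\le\xi$ throughout training.*

*Proof.* (1) The aggregated change has norm at most the sum of the norms of the clients' changes. The step sizes of all clients in all rounds add up to $\eta KET=T^{1/3}$. The claim follows by induction from the gradient bounds. These remain valid because $\delta\le m^{2/33-1/2}$ is small.

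(2) For $r=1$ take empty sets. Otherwise, by (2), every score moves by at most $\kappa\delta$. Let $\tau^{(j)}$ be the initial score of rank $\lceil rm\rceil$ among the neurons other than $j$. Neuron $j$ can change status only if it belongs to
$$\mathcal J_l=\{j:|S_j-\tau^{(j)}|\le2\kappa\delta\}.$$

Condition on the lower layers, the other neurons, and the incoming weights $w$ of neuron $j$. Put $u(x')=s\langle w,h_{l-1}(x')\rangle$ and $\bar u=(Pu^2)^{1/2}$. The score $S(b)=P\sigma(u+b)$ has derivative $P(u+b>0)$ almost everywhere. Since $b\le S+\bar u$, the $L^2(P)$ norm of $\sigma(u+b)$ is at most $S+2\bar u$. By Cauchy–Schwarz,
$$S'(b)\ge\frac{S^2}{(S+2\bar u)^2}\ge(1+4\bar u/\tau_-)^{-2}\qquad\text{whenever }S\ge\tau_-/2 .$$
So if $\tau^{(j)}\ge\tau_-$, the biases that put $j$ in $\mathcal J_l$ have Lebesgue measure $\lesssim\delta(1+\bar u^2)$.

On $\mathcal G_{l-1}$ we have $\mathbb E_w\bar u^2\lesssim1$. With Lemma 3, this gives $\Pr(\mathcal G_{l-1},\,j\in\mathcal J_l)\lesssim\delta$. Also $z_{l,j}$ is conditionally Gaussian with variance $\lesssim1$. By Cauchy–Schwarz, the expectation in the statement is $\lesssim\sqrt\delta\le T^{-2}$.

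(3) First change the masks while keeping the weights at $\theta_0$. The resulting deviations $\Delta_l$ of $\varphi_l$ satisfy
$$\Delta_l\lesssim\Delta_{l-1}+\Big(\frac1m\sum_{j\in\mathcal J_l}z_{l,j}^2\Big)^{1/2}.$$
Changing the weights then adds $\lesssim\delta/\sqrt m$ by (2). Apply part 2. ∎

### A.2 Proof of Lemma 1

Given $\theta_0$, the function $\bar R(A)=\mathbb E\,\ell(A\Phi(P,r,X),Y)$ is convex. In round $t$, let $(x_{n,e},y_{n,e})$ be the $e$-th sample of client $n$, and let $\Phi_{n,e}$ be its initial feature vector. Let $N_j$ count the clients whose *initial* last-layer mask contains $j$. Define
$$G_t=\frac1E\sum_{n,e}\ell'(A_t\Phi_{n,e},y_{n,e})\,\Phi_{n,e}^\top\operatorname{diag}\Big(\frac1{\max(1,N_j)}\Big).$$

Column $j$ of client $n$'s term vanishes unless that client holds $j$, and the other clients are independent of it. So the conditional mean of column $j$ of $G_t$, given the past, is $c_j$ times column $j$ of $\nabla\bar R(A_t)$, where
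$$c_j=K\,\mathbb E\frac1{1+\operatorname{Bin}(K-1,q_j)}\in[1,K].$$
Here $q_j$ is the probability that a client's initial mask contains $j$. The numbers $c_j$ depend only on $\theta_0$.

Write the true update as $A_{t+1}=A_t-\eta E(G_t+e_t)$. Each of the $KE$ terms has three sources of error.

- The local drift of $A$ contributes $\lesssim\eta E\le T^{-2/3}$.
- The change of features contributes $\lesssim T^{1/3}\xi$.
- The counts differ from $N_j$ only on the union of the $K$ sets $\mathcal J_L$. By Lemma 4(2), this contributes $\lesssim\sqrt K/T$ in $L^2$.

The new clients and samples are independent of $\theta_0$, so the bounds of Lemma 4 can be integrated over them. Hence $\|\mathbf 1_{\mathcal G}e_t\|_2\lesssim K^{3/2}T^{-2/3}$.

Use the norm $\|A\|_*^2=\sum_j\|A_{\cdot j}\|^2/c_j\le\|A\|^2$, and put $\Psi_t=\mathbb E[\mathbf 1_{\mathcal G}\|A_t-A^*\|_*^2]$. On $\mathcal G$ we have $\|A_{t+1}-A_t\|\lesssim T^{-2/3}$. Expanding the square and using convexity,
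$$\Psi_{t+1}\le\Psi_t-2\eta E\,\mathbb E\big[\mathbf 1_{\mathcal G}(\bar R(A_t)-\bar R(A^*))\big]+\kappa\,\eta E\,(B+T^{1/3})K^{3/2}T^{-2/3}+\kappa T^{-4/3}.$$
Sum over $t$, use $\Psi_0\le B^2$, and divide by $2\eta ET=2T^{1/3}/K$. This gives
$$\frac1T\sum_{t<T}\mathbb E\big[\mathbf 1_{\mathcal G}(\bar R(A_t)-\bar R(A^*))\big]\lesssim K^2(1+B^2)T^{-1/3}.$$
Finally, Lemma 4 gives $\mathbb E[\mathbf 1_{\mathcal G}|R(\mathbf w_t)-\bar R(A_t)|]\lesssim T^{-2/3}$, and (1) gives $\mathbb E|\bar R(A^*)-R(f)|\le\sqrt2\varepsilon$. ∎

### A.3 Reading out a random layer

From here to the end of Appendix C, all hidden weights are initial weights. Condition on layers below $l$ that satisfy $\mathcal G_{l-1}$. Let $\alpha(w,b)$ be a vector-valued function of one Gaussian neuron. It may depend on the lower layers, but not on $(P,r,x)$. Its *sub-model response* and *full response* are
$$\Lambda(\tau)=\mathbb E\big[\alpha\,\mathbf 1\{S>\tau\}\,\sigma(s\langle w,\varphi_{l-1}\rangle+b)\big],\qquad\Lambda_{\rm full}=\mathbb E\big[\alpha\,\sigma(s\langle w,h_{l-1}(x)\rangle+b)\big].$$
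Put $\beta(\alpha)=\|\mathbb E\alpha\alpha^\top\|_{\rm op}^{1/2}\le\|\alpha\|_4$.

**Lemma 5.** *There is a matrix $V$, determined by the first $l$ layers, with $\|V\|_{\rm op}\le1+\beta(\alpha)$ and $\mathbb E\|V\|^2\le\|\alpha\|_4^2$, such that the following holds. For all $P$, $x$, $r\in\mathcal R\setminus\{1\}$ and every vector $F$,*
$$\mathbb E\|V\varphi_l-F\|\le\sup_{\tau\in\mathcal I}\|\Lambda(\tau)-F\|+\frac{\kappa(1+\|\alpha\|_4)^3}{\sqrt m},\qquad\mathbb E\|Vh_l(x)-\Lambda_{\rm full}\|\le\frac{\kappa(1+\|\alpha\|_4)^3}{\sqrt m}.$$

*Proof.* Let $V$ have columns $\alpha(w_j,b_j)/\sqrt m$, and put $Z_j=\alpha(w_j,b_j)\sigma(z_{l,j})$. Then $\|Z_j\|_2\lesssim\|\alpha\|_4$. Symmetrize, order the neurons by score, and apply Doob's maximal inequality to the random signs. This gives
$$\mathbb E\sup_\tau\Big\|\frac1m\sum_jZ_j\mathbf 1\{S_j>\tau\}-\Lambda(\tau)\Big\|\le\frac{4\|Z_1\|_2}{\sqrt m}.$$

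Let $\hat\tau$ be the score of rank $\lceil rm\rceil+1$. Positive scores are almost surely distinct, because a positive score is strictly increasing in the bias. So when $\hat\tau\in\mathcal I$, the sum at $\tau=\hat\tau$ equals $V\varphi_l$. Otherwise compare $V\varphi_l$ with $\Lambda(\tau_-)$. By Lemma 3 and Cauchy–Schwarz, this case adds $\lesssim\|\alpha\|_4e^{-cm}$. The bound for $h_l$ follows from the variance of an i.i.d. average.

Finally, reset $V$ to zero if $\|VV^\top-\mathbb E\alpha\alpha^\top\|>1$. By Chebyshev's inequality, this has probability at most $\|\alpha\|_4^4/m$. It therefore adds $\lesssim\|\alpha\|_4^3/\sqrt m$ to both errors. ∎

Off $\mathcal G_{l-1}$ we always set $V=0$. This adds an error $\lesssim e^{-cm}$ times the size of the target.

For each $i\ge0$, fix two smooth, compactly supported functions:

- $\chi_i$ is supported in $(\tau_-/2,\infty)$ and equals $(-y)^i$ on $[\frac34\tau_-,\ \tau_++\frac14\tau_-]$.
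- $\omega_i$ is supported in $(-\tau_-/2,\tau_-/2)$ and equals $(-y)^i$ on $[-\frac14\tau_-,\frac14\tau_-]$.

They satisfy
$$-\int\chi_i'(a)\,\mathbf 1\{a>y\}\,da=\chi_i(y),\qquad\int\omega_i''(b)\,\sigma(b+u)\,db=\omega_i(-u).\tag{3}$$
We write $\gamma$ for the standard Gaussian density on $\mathbb R$.

## B PROOFS OF UNIVERSALITY

### B.1 Proof of Lemma 2

It suffices to treat one output coordinate. Let $\mathcal V_l$ be the set of pairs $(F,\psi)\in C(\mathcal P\times\mathbb B)\times C(\mathbb B)$ with the following property. For every $\varepsilon>0$ there is a $B$ such that, for all large $m$, some vector $v$ determined by the first $l$ layers satisfies
$$\|v\|\le B,\qquad\mathbb E|\langle v,\varphi_l\rangle-F(P,x)|\le\varepsilon,\qquad\mathbb E|\langle v,h_l(x)\rangle-\psi(x)|\le\varepsilon$$
for all $P$, $x$ and $r\in\mathcal R\setminus\{1\}$. The set $\mathcal V_l$ is a closed linear subspace. We use the fact that the functions $\sigma(g)$, with $g$ affine, span a dense subspace of $C(\mathbb B)$ [17].

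**Step 1: $\mathcal V_1$ contains $(g,\psi)$ for every affine $g(x)$ and every continuous $\psi$.**

Apply Lemma 5 with $\alpha$ the normalized indicator of a small ball around a neuron $(w_0,b_0)$. Let $g(x)=s\langle w_0,x\rangle+b_0$.

If $|g|\le\tau_-/2$ on $\mathbb B$, all neurons in the ball have score below $\tau_-$. Shrinking the ball gives $(0,\sigma(g))\in\mathcal V_1$. By homogeneity and density, $\mathcal V_1$ contains every $(0,\psi)$.

If $g\ge\tau_++1$ on $\mathbb B$, all neurons in the ball have score above $\tau_+$. This gives $(g,g)\in\mathcal V_1$. Such $g$ span all affine functions, and Step 1 follows.

**Step 2: if $\mathcal V_{l-1}$ contains these pairs, then $\mathcal V_l$ contains all pairs.**

Fix an affine $g$, an integer $q\ge0$, and a continuous $\psi$ with $|\psi|\le\tau_-/4$. In this step, constants in $O(\cdot)$ may depend on $g$ and $q$. Take $t$ large and $\delta$ small. Let $v$ represent $(tg,\psi)$ at layer $l-1$ with error $\delta$. Write $h=h_{l-1}$ and $\varphi=\varphi_{l-1}$.

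Let $\Pi$ be the projection onto the span of the vectors $h(x_i)$, where the $x_i$ form a $\delta$-net of $\mathbb B$. Let $w'$ be a standard Gaussian vector conditioned on $\|\Pi w'\|\le\delta$. The rank of $\Pi$ is bounded independently of $m$, so this event has probability at least some $p_*(d,\delta)>0$. The component of $w'$ orthogonal to the span remains Gaussian. By (2),
$$\|\langle w',h(x')\rangle\|_2\lesssim\delta\quad\text{for all }x'\in\mathbb B,\qquad\|\langle w',\varphi\rangle\|_2\lesssim1 .$$

Relative to the standard Gaussian, $w=w'+v/s$ has a density
$$\varrho(w)\le p_*^{-1}\exp\big(\langle w,v\rangle/s-\|v\|^2/(2s^2)\big).$$
So $\|\varrho\|_4$ is bounded independently of $m$. For this $w$, write
$$s\langle w,h(x')\rangle=\psi(x')+e(x'),\qquad s\langle w,\varphi\rangle=tg(x)+e'.$$
Averaging over $w'$ and over the lower layers in $\mathcal G_{l-1}$ gives $\mathbb E|e(x')|=O(\delta)$ and $\mathbb E|e'|=O(1)$.

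Now take
$$\alpha(w,b)=-\frac{\varrho(w)\,\chi_q'(b)}{t\,\gamma(b)}.$$
On the support of $\chi_q'$ we have $b+\psi>0$, so $|S-b-P\psi|\le P|e|$. Hence $\mathbf 1\{S>\tau\}=\mathbf 1\{b>\tau-P\psi\}$ outside an interval of biases of length $2P|e|$. Also,
$$\big|t^{-1}\sigma(b+tg(x)+e')-\sigma(g(x))\big|\le(|b|+|e'|)/t .$$
By (3), it follows that
$$\mathbb E\Big[\mathbf 1_{\mathcal G_{l-1}}\sup_{\tau\in\mathcal I}\big|\Lambda(\tau)-(P\psi-\tau)^q\,\sigma(g(x))\big|\Big]=O(\delta+1/t).$$
The full response has mean absolute value $O(1/t)$.

For $q\ge1$, repeat the construction with $(i/q)\psi$ for $i=0,\dots,q$, and combine the weights $\alpha$ using
$$\sum_{i=0}^q(-1)^{q-i}\binom qi\Big(\frac iqP\psi-\tau\Big)^q=\frac{q!}{q^q}(P\psi)^q .$$
The threshold has disappeared. Lemma 5 now gives $\big((P\psi)^q\sigma(g),\,0\big)\in\mathcal V_l$.

By scaling and polarization, the functions $P\mapsto(P\psi)^q$ span an algebra. It contains the constants and separates the points of $\mathcal P$. By Stone–Weierstrass and the density of the span of the $\sigma(g)$, the space $\mathcal V_l$ contains every $(F,0)$.

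It remains to obtain $(0,\psi)$. By linearity we may assume $0\le\psi\le\tau_-/4$. Use the same $w$ with $g=0$, and take $\alpha=\varrho(w)\mathbf 1_{[0,\delta]}(b)/(\delta\gamma(b))$. The full response is within $O(\delta)$ of $\psi(x)$ in mean. For $\delta\le\tau_-/4$, the event $S>\tau_-$ forces $P|e|\ge\tau_-/2$, which has probability $O(\delta)$. The sub-model activation is at most $\delta+|\langle v,\varphi\rangle|+s|\langle w',\varphi\rangle|$. By Cauchy–Schwarz, the sub-model response is $O(\sqrt\delta)$ in mean, uniformly in $\tau\in\mathcal I$. So $(0,\psi)\in\mathcal V_l$.

Induction on $l$ completes the proof. ∎

### B.2 Proof of Theorem 2

Put $H_r=H(Y\mid X,P)$ for $r<1$ and $H_1=H(Y\mid X)$. Every $\mathbf w$ satisfies $R_r(\mathbf w)\ge H_r$.

The bounded logits $\log(\Pr(Y=c\mid X,P)+\delta)$ have risk tending to $H(Y\mid X,P)$ as $\delta\to0$. The loss is Lipschitz, and continuous functions are dense in $L^1$ on the compact metric space $\mathcal P\times\mathbb B$. So some continuous $F$ has risk within $\varepsilon$ of $H(Y\mid X,P)$. Likewise, some continuous $\psi$ has risk within $\varepsilon$ of $H(Y\mid X)$.

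Lemmas 1 and 2 give
$$\limsup_{T\to\infty}\ \mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{r\in\mathcal R}\Pr(r)\big(R_r(\hat{\mathbf w})-H_r\big)\Big]\le(1+\sqrt2)\varepsilon .$$
Every summand is nonnegative, $\varepsilon$ is arbitrary, and $\Pr(\mathcal G)\to1$. Markov's inequality finishes the proof. ∎

## C PROOF OF THEOREM 4

Let $s\le1$. Let $\mathrm{He}_i(w)$ be the $i$-th Hermite tensor of a standard Gaussian vector $w$. We use three standard facts [18, Chapters 3 and 5].

- $\mathrm{He}_i$ is orthogonal to all polynomials of degree below $i$.
- $\mathbb E\big[\mathrm{He}_i(w)\prod_{j\le i}\langle w,y_j\rangle\big]=\sum_\pi y_{\pi(1)}\otimes\dots\otimes y_{\pi(i)}$, where $\pi$ runs over all permutations.
- For every linear map $\Theta$, the norm $\|\Theta\,\mathrm{He}_i\|_8$ is at most $\|\Theta\|$ times a constant depending only on $i$.

We also use $\|\mathbb E[pZ]\|\le\beta(p)\|Z\|_2$ for a random vector $p$ and a random scalar $Z$.

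### C.1 The lower layers

Put $\zeta=s^{-\kappa}\big(e^{-c/s^2}+d^\kappa/\sqrt m\big)$. We claim that each layer $l<L$ has matrices $U,V$ and a vector $v$ with
$$\|U\|_{\rm op},\ \|V\|_{\rm op}\lesssim s^{-\kappa},\qquad\|v\|\lesssim1,$$
such that each of the following has expected norm $\lesssim\zeta$ for all $(P,r,x)$:
$$U\varphi_l-\mu_1(x),\qquad V\varphi_l,\qquad Vh_l(x)-\mu_k(x),\qquad\langle v,\varphi_l\rangle,\qquad\langle v,h_l(x)\rangle-1 .\tag{4}$$

Write $\varphi=\varphi_{l-1}$ and $h=h_{l-1}$, and let $p(w)$ be a vector-valued polynomial. Consider the quantities
$$s|\langle w,\varphi\rangle|,\qquad s|\langle w,h(x)\rangle|,\qquad sP|\langle w,h\rangle| .$$
Each is below $\min\{1,\tau_-/4\}$ except with probability $\lesssim e^{-c/s^2}$. For the third, apply Jensen's inequality to $y\mapsto e^{cy^2}$. Discarding the exceptional event changes each response below by $\lesssim\beta(p)e^{-c/s^2}$.

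*Dropped neurons.* Take $\alpha=p(w)\,\omega_i''(b)/\gamma(b)$. Outside the exceptional event, the score is below $\tau_-$. So, up to the stated error, the sub-model response is $0$. By (3), the full response is $\mathbb E[p(w)(s\langle w,h(x)\rangle)^i]$.

*Kept neurons.* Take $\alpha=p(w)\,\mathbf 1_{[\tau_++1,\tau_++2]}(b)/\gamma(b)$. Outside the exceptional event, the score exceeds $\tau_+$ and the pre-activation is positive. So, up to the stated error, the sub-model response is $\mathbb E[p(w)(\bar b+s\langle w,\varphi\rangle)]$, where $\bar b=\tau_++\frac32$.

Apply Lemma 5 with the following choices. Here $U^-$ and $V^-$ are the matrices of the previous layer.

| Readout | Neurons | Layer 1 | Later layers |
|---|---|---|---|
| $U$ | kept | $p=(1/\bar b,\ w/s)/\sqrt2$ | $p=U^-w/s$ |
| $V$ | dropped | one block for each $i\le k$, with $p=\mathrm{He}_i(w)/(i!\,s^i\sqrt{k+1})$ | $i=1,\ p=V^-w/s$ |
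| $v$ | dropped | $i=0,\ p=1$ | $i=0,\ p=1$ |

In layer 1, the nonzero responses computed above are $\mu_1(x)$, $\mu_k(x)$ and $1$. In later layers they are $U^-\varphi$, $V^-h(x)$ and $1$. In every case $\beta(\alpha)\lesssim s^{-\kappa}$ and $\|\alpha\|_4\lesssim(d/s)^\kappa$. For $v$, both quantities are $\lesssim1$. The claim follows by induction.

### C.2 The last layer

Condition on layers below $L$ that satisfy $\mathcal G_{L-1}$. Let $\varphi,h,U,V,v$ belong to layer $L-1$, and let $\Theta$ define $f$. Put
$$p(w')=(k!)^{-2}s^{-2k}\,\Theta\,\big(U^{\otimes k}\otimes V^{\otimes k}\big)\,\mathrm{He}_{2k}(w').$$
Then $\|p\|_8\lesssim Bs^{-\kappa}$.

Shifting a neuron's weights along $v$ changes its score while leaving its sub-model pre-activation almost fixed. We use this to give the neuron two separate biases: $a$ for selection and $b$ for computation. With $u=(a-b)v/s$, define
$$\alpha(w,b)=-\frac{\omega_k''(b)}{\gamma(b)}\int\chi_k'(a)\,p(w-u)\,e^{\langle w,u\rangle-\|u\|^2/2}\,da .$$
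On the supports we have $\|u\|\lesssim1/s$. Minkowski's inequality, the substitution $w=w'+u$, and Cauchy–Schwarz give
$$\|\alpha\|_4\lesssim Be^{\kappa/s^2}.\tag{5}$$

The same substitution gives $\Lambda(\tau)=\mathbb E[p(w')Z(w')]$, where $w'$ is standard Gaussian and
$$Z(w')=-\iint\chi_k'(a)\,\omega_k''(b)\,\mathbf 1\{S>\tau\}\,\sigma(z)\,da\,db .$$
Here $S$ and $z$ are the score and the sub-model pre-activation of the neuron $(w'+u,b)$. Errors in $Z$ are therefore multiplied only by $\|p\|_2$, and not by the larger quantity in (5).

We have
$$z=b+s\langle w',\varphi\rangle+(a-b)\langle v,\varphi\rangle .$$
The full-model pre-activation at $x'$ is
$$a+s\langle w',h(x')\rangle+(a-b)\big(\langle v,h(x')\rangle-1\big).$$
Since $\sigma(y)=y+\sigma(-y)$ and $a\ge\tau_-/2$,
$$\big|S-a-s\langle w',Ph\rangle\big|\lesssim\Delta:=P\big|\langle v,h\rangle-1\big|+P\sigma\big(-\tfrac12\tau_--s\langle w',h\rangle\big).$$
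The last term has $L^4$ norm $\lesssim e^{-c/s^2}$.

So $\mathbf 1\{S>\tau\}=\mathbf 1\{a>\tau-s\langle w',Ph\rangle\}$, except for $a$ in an interval of length $\lesssim\Delta$. By (3),
$$\big|Z-\chi_k(\tau-s\langle w',Ph\rangle)\,\omega_k(-s\langle w',\varphi\rangle)\big|\lesssim\Delta\,\big(1+|\langle w',\varphi\rangle|\big)+|\langle v,\varphi\rangle| .$$
Except with probability $\lesssim e^{-c/s^2}$, the product on the left equals, for all $\tau\in\mathcal I$, the polynomial
$$Z_0=\big(s\langle w',Ph\rangle-\tau\big)^k\big(s\langle w',\varphi\rangle\big)^k .$$
Hence, uniformly in $\tau\in\mathcal I$,
$$\|Z-Z_0\|_2\lesssim e^{-c/s^2}+P|\langle v,h\rangle-1|+|\langle v,\varphi\rangle| .$$

Only the part of $Z_0$ of degree $2k$ correlates with $\mathrm{He}_{2k}$, and this part does not contain $\tau$. Expand $\mathbb E[pZ_0]$ over permutations. Exactly $(k!)^2$ of them send all copies of $\varphi$ to the factors $U$. Together these contribute
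$$\Theta\big((U\varphi)^{\otimes k}\otimes(V\,Ph)^{\otimes k}\big).$$
Every other permutation produces a factor $V\varphi$. All factors have norm $\lesssim s^{-\kappa}$. Replacing them one at a time by their targets in (4) gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G_{L-1}}\sup_{\tau\in\mathcal I}\|\Lambda(\tau)-f(P,x)\|\Big]\lesssim Bs^{-\kappa}\zeta .$$

### C.3 Choice of parameters

By Lemma 5 and (5), there is an $A^*$ with $\mathbb E\|A^*\|^2\lesssim B^2e^{\kappa/s^2}$ whose error in (1) is
$$\lesssim Be^{-c/s^2}+B^3d^\kappa e^{\kappa/s^2}/\sqrt m .$$
Choose $\kappa_1$ so large that $s\le1$ and the first term contributes at most $\varepsilon/6$. Then $e^{\kappa/s^2}$ is a fixed power of $2B/\varepsilon$. Choose $\kappa_2$ so large that the second term contributes at most $\varepsilon/6$ and the optimization term of Lemma 1 is at most $\varepsilon/2$. Since $\sqrt2/3+1/2<1$, Lemma 1 gives the theorem. ∎

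## D PROOFS OF THEOREM 3 AND COROLLARY 5

In both counterexamples, the inputs lie on the first coordinate axis and $P$ is the input marginal.

### D.1 Theorem 3(a): one hidden layer

Consider the probability measures $\nu$ with support $\{\frac14,\frac12,\frac34,1\}$ and mean $\frac58$. They form an open subset of a plane. Write $\nu^-$ for the reflection of $\nu$.

For the measure $(\delta_0+\nu+\nu^-)/3$, the function $t\mapsto\Pr(S>t)$ is continuous and strictly decreasing on $(0,\infty)$. It decreases from at least $\frac12$ to $0$. So it equals $r$ at a unique point $\tau(\nu)$, which depends continuously on $\nu$. A continuous real function on an open planar set is not injective. Choose $\nu_0\ne\nu_1$ with the same value $\tau$.

Take four equally likely client types, indexed by $i,j\in\{0,1\}$:
$$P_{ij}=(\delta_0+\nu_i+\nu_j^-)/3,\qquad Y=i\oplus j .$$
The four measures are distinct, so $H(Y\mid X,P)=0$.

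Each neuron is affine on at least one of $[0,1]$ and $[-1,0]$. The means of $\nu_0$ and $\nu_1$ agree, so its score $S_{ij}$ is independent of $i$ or independent of $j$. Therefore
$$\mathbf 1\{S_{00}>\tau\}+\mathbf 1\{S_{11}>\tau\}=\mathbf 1\{S_{01}>\tau\}+\mathbf 1\{S_{10}>\tau\}.\tag{6}$$
By reflection, $S_{01}$ and $S_{10}$ have the same law. Taking expectations in (6) shows that all four events have probability $r$.

The initial mask of type $ij$ and the set $\{S_{ij}>\tau\}$ are nested, and their sizes differ by $O(\sqrt m)$ in expectation. By (6) and Cauchy–Schwarz, at $x=0$,
$$\mathbb E\|\Phi_{00}+\Phi_{11}-\Phi_{01}-\Phi_{10}\|\lesssim m^{-1/8}\le1/T .$$
By Lemma 4, the trained logits at $x=0$ satisfy $f_{00}+f_{11}-f_{01}-f_{10}\to0$ in probability.

Put $\bar f=(f_{00}+f_{11})/2$. By convexity, the average loss at $x=0$ is at least
$$\tfrac12\ell(\bar f,0)+\tfrac12\ell(\bar f,1)-o(1)\ge\log2-o(1).$$
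This input has probability $\frac13$, and $\frac13\log2>\frac15$. ∎

### D.2 Theorem 3(b): ratios above one half

Take two equally likely types with $P_\pm=(\delta_0+\delta_{\pm a})/2$, and let the label be the type. Then $H(Y\mid X,P)=0$.

Condition on lower layers that satisfy $\mathcal G_{l-1}$. A neuron's initial full-model pre-activation at $0$ is a centered Gaussian of variance at least 1. By (2), its pre-activations at $\pm a$ differ from this by Gaussians of standard deviation $\lesssim a$. By Lemma 4(1), training moves each of them by $\lesssim\delta$. The probability that one of the three initial values exceeds $-\kappa\delta$ is at most $\frac12+O(\sqrt a+\delta)$.

Fix $a$ small. By Hoeffding's inequality, with probability tending to one, fewer than $rm$ neurons in each layer ever have a positive score. All of them are then kept. Every dropped neuron has zero activation at $x=0$, so both sub-models equal the full model there.

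Both types thus make the same prediction at $x=0$, where the two labels are equally likely. The risk is at least $\frac12\log2>\frac15$. ∎

### D.3 Corollary 5

Let $\Gamma$ be the pseudoinverse of the matrix with columns $Q_c\mu_k$. Then $\|\Gamma\|_{\rm op}\le1/\lambda$ and $\|\Gamma\|\le\sqrt C/\lambda$. The true input marginal $P_\Omega$ satisfies $J\,\Gamma P_\Omega\mu_k=\mathbf 1_\Omega$. Put $\rho=2B_0+\log(3C/\varepsilon)$ and
$$f(P,x)=g(x)+\rho J\,\Gamma P\mu_k .$$
The first coordinates of $\mu_1(x)$ and $P\mu_k$ are nonzero constants. So $f\in\mathcal F_k(B)$ with $B\lesssim1+B_0+\rho J\sqrt C/\lambda$.

At $P=P_\Omega$, the logits are $g+\rho\mathbf 1_\Omega$. Since $|g_c|\le B_0$, the absent classes add at most $Ce^{2B_0-\rho}=\varepsilon/3$ to the oracle loss.

The empirical measure satisfies $\mathbb E\|P\mu_k-P_\Omega\mu_k\|\le n^{-1/2}$. Using it adds at most $\sqrt2\rho J/(\lambda\sqrt n)$ to the risk. This is at most $\varepsilon/3$ once $n\ge18\rho^2J^2/(\lambda\varepsilon)^2$. Theorem 4, applied with accuracy $\varepsilon/3$, completes the proof. ∎
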